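# On the number of mistakes needed to learn a threshold gate efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold function of $n$ Boolean inputs can be learned online with at most $n^2$ mistakes, but the best known polynomial time bound is $O(n^2\log n)$. We prove that the logarithm cannot be removed, assuming that random subset sum of density $1/\log^3\lambda$, or learning with errors with modulus $2^{\log^3\lambda}$, is hard in dimension $\lambda$ for polynomial size circuits. Under either assumption the optimal expected number of mistakes of a randomized polynomial time learner is $(\frac14+o(1))\,n^2\log_2 n$. The labels are free of noise and the learner may use any hypotheses. Under stronger assumptions of the same kind, the gap between efficient and unrestricted learners is a power of $n$ for sparse inputs and for polynomial threshold functions.

**Keywords:** Threshold function, mistake bound, size of weights, subset sum, learning with errors.

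## 1 Introduction

One of the oldest questions about a threshold gate is how quickly it can be trained. A threshold function $F:\{0,1\}^n\to\{0,1\}$ is given by real weights $w_0,\dots,w_n$, and $F(x)=1$ exactly when $w_0+\sum_i w_ix_i>0$. In the online model of Littlestone [13], a learner receives inputs one at a time, predicts the value of an unknown $F$ on each, and is then told the true value, called the label. The *mistake bound* of the learner is the supremum, over all $F$ and all finite sequences of inputs, of its expected number of wrong predictions. We call a randomized learner *efficient* if its time in round $t$ is polynomial in $n$ and $t$. Logarithms are to base 2.

There are two ways to measure the information in a threshold function. First, there are at most $2^{n^2}$ such functions for $n\ge 2$ (see [16], and [21] for recent work on the count). The halving algorithm follows the majority of the functions consistent with the past, so it makes at most $n^2$ mistakes. It is not known to be efficient.

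Second, one can write down the weights. Integers of $(\frac12+o(1))n\log n$ bits suffice [16]. Håstad [9] proved that this many bits can be necessary when $n$ is a power of 2, and Alon and Vũ [1] extended this to all $n$. The weights thus take $(\frac12+o(1))n^2\log n$ bits in all, which exceeds the counting bound by a logarithmic factor.

Efficient learners have always paid for the longer description. Maass and Turán [15] used cutting plane methods to obtain $O(n^2\log n)$ mistakes in polynomial time, and they proved a lower bound of $\Omega(n^2)$. Since the extra factor is absent from the count, one might expect a better algorithm to avoid it.

We show that no efficient algorithm does, under either of two standard cryptographic assumptions. The first is that a random subset sum of $\lambda$ numbers of $\lambda r$ bits is pseudorandom. The second is that learning with errors is hard in dimension $\lambda$ with modulus $2^r$ and small errors. If one of them holds for some $r=\omega(\log^2\lambda)$, then every efficient learner has mistake bound at least
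$$\left(\tfrac14-o(1)\right)n^2\log n .$$
An efficient learner attaining this bound exists without any assumption. So the best that can be done in polynomial time is half a mistake for every bit of every weight, at the weight size found by Håstad.

The lower bound also holds for the number of equivalence queries [2] of a polynomial time learner whose hypotheses are arbitrary circuits. Indeed, such a learner gives an online learner that makes at most one mistake per query [13].

Other values of $r$ give other gaps.

- If the assumption holds for $r=C\log\lambda$ for every constant $C$, which is the case of polynomial modulus, then efficient learners still need $\omega(n^2)$ mistakes.
- If it holds for $r=\lambda^\eta$ for every $\eta<1$, the gaps become polynomial. On inputs with at most $n^{2/3+\varepsilon}$ ones, efficient learners need $\Omega(n^2\log n)$ mistakes, while halving makes $O(n^{5/3+\varepsilon}\log n)$. For threshold functions of fixed degree $d\geq2$ the two bounds are $\Omega(n^{d+3/2-\varepsilon})$ and $O(n^{d+1})$.

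The hardness results for halfspaces that we know of require noisy labels [6, 20] or several halfspaces [11]. Without noise, gaps between efficient and unrestricted learners are known for classes designed for the purpose [4, 7]. We know of no earlier gap of this kind for a single noiseless threshold gate, where linear programming always finds a consistent hypothesis. From Blum [4] we take the idea of letting each example disclose a secret that explains earlier labels.

The proof divides the digits of the weights into levels and makes the learner guess each level by binary search. To reach a level, an input must cancel all the more significant ones. There are too few variables to do this for random digits. We therefore use pseudorandom digits that depend *linearly* on a short seed. A few variables holding the seed then cancel the digits, and the seed appears only after they have been guessed. The binary search also needs accurate reference values on every level. We obtain these from the characters used in [9], which provide almost $\frac12\log n$ bits of range per variable.

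Section 2 states the assumption and proves the lower bound. Section 3 gives the polynomial gaps and Section 4 the matching upper bound. Section 5 contains some closing remarks.

## 2 Threshold functions forcing many mistakes

Two families of distributions indexed by $\lambda$ are *indistinguishable* if every family of polynomial size circuits has advantage $\lambda^{-\omega(1)}$ in telling them apart. Let $r=r(\lambda)$ be an efficiently computable integer with $\log\lambda\le r\le\lambda$ for large $\lambda$. We always write $\ell=\lambda r$.

**Assumption $H(r)$.** *There are two randomized algorithms running in time polynomial in $\lambda$. The first outputs a key $a\in\mathbb Z^{3\lambda}$. The second, given $a$, outputs a seed $s\in\mathbb Z^{3\lambda}$ with $\|s\|_\infty\le\lambda^2$ and $0\le\langle a,s\rangle<2^\ell$. The pair $(a,\langle a,s\rangle)$ is indistinguishable from $(a,y)$, where $y$ is independent of $a$ and uniform in $\{0,\dots,2^\ell-1\}$.*

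**Lemma 2.1** *Each of the following implies $H(r)$.*

1. *(Subset sum.) For uniform $a'\in\{0,\dots,2^\ell-1\}^\lambda$ and $s'\in\{0,1\}^\lambda$, the pair $(a',\langle a',s'\rangle\bmod 2^\ell)$ is indistinguishable from uniform.*
2. *(Learning with errors.) Let $q=2^r$. There is an efficiently samplable distribution $\chi$ on the integers in $[-\lambda,\lambda]$ such that $(A,\,As'+e\bmod q)$ is indistinguishable from uniform. Here $A$ is uniform in $\{0,\dots,q-1\}^{\lambda\times\lambda}$, and the entries of $s'$ and $e$ are drawn independently from $\chi$.*

**Proof:** In the first case take $a=(a',-2^\ell)$ and $s=(s',\lfloor\langle a',s'\rangle/2^\ell\rfloor)$, and pad both with zeros.

In the second case write $As'+e=z+qc$ with $z\in\{0,\dots,q-1\}^\lambda$. The entries of $As'+e$ have absolute value at most $\lambda^2q$, so $\|c\|_\infty\le\lambda^2$. With the row vector $g=(1,q,\dots,q^{\lambda-1})$, put $a=(gA,\,g,\,-qg)$ and $s=(s',e,c)$. Then $\langle a,s\rangle=gz$ is the number whose digits in base $q$ are $z$. The matrix $A$ can be read from the digits of $gA$, so seeds can be sampled given $a$. A uniform $z$ gives a uniform $gz$, and the lemma follows. ■

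The passage between numbers and their vectors of digits is the one used in [14]. Impagliazzo and Naor [10] showed that the subset sum function is pseudorandom if it is one-way. The known polynomial time attacks, which go back to [12], need $r=\lambda^{1-o(1)}$. Learning with errors is due to Regev [18]. By [17] and [3], the form stated here holds if approximating the length of the shortest vector in worst case lattices of dimension $\lambda$, within a factor $2^r\lambda^{O(1)}$, is hard for polynomial size quantum circuits for all large $\lambda$. Our proofs use only $H(r)$.

We will establish the following bound.

**Theorem 2.2** *For every $\delta>0$ there is a constant $\mu_0=\mu_0(\delta)$ with the following property. Assume $H(r)$. Let $\lambda=\lambda(n)$ and $\mu=\mu(n)$ be integers with $\lambda\geq n^{\Omega(1)}$, $\mu\ge\mu_0$ and $2^\mu\ell=o(n)$, and put*
$$\kappa=\frac{6\mu\log n}{r}.$$
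*For large $n$ there is a distribution on pairs, consisting of a threshold function on $\{0,1\}^n$ and a sequence of at most $\mu n^2/2$ inputs, on which every efficient learner makes at least*
$$(1-\delta)\frac{\mu n^2}{4(1+\kappa)^2}$$
*mistakes with probability $1-n^{-\omega(1)}$. Each input has at most $2^\mu\ell+\kappa n$ ones.*

The distribution does not depend on the learner. We postpone the proof and first derive the main result.

**Theorem 2.3** *Assume $H(r)$ for some $r=\omega(\log^2\lambda)$. Then every efficient learner of threshold functions on $\{0,1\}^n$ has mistake bound at least $(\frac14-o(1))n^2\log n$.*

**Proof:** Fix $0<\varepsilon<\frac14$. Take $\delta=\varepsilon$, $\lambda=\lceil n^{\varepsilon/2}\rceil$ and $\mu=\lfloor(1-2\varepsilon)\log n\rfloor$. Then $\ell\le\lambda^2=O(n^\varepsilon)$, so $2^\mu\ell=o(n)$. Also $\kappa=o(1)$. By Theorem 2.2 the expected number of mistakes is at least $(\frac14-\varepsilon)n^2\log n$ for large $n$. The same then holds for some fixed function and sequence. ■

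These sequences have length at most $\frac12n^2\log n$. On them an efficient learner does about as well as a coin, while halving errs on a fraction $O(1/\log n)$ of the inputs.

**Theorem 2.4** *Assume $H(\lceil C\log\lambda\rceil)$ for every constant $C\geq 1$. Then every efficient learner of threshold functions on $\{0,1\}^n$ has mistake bound $\omega(n^2)$.*

**Proof:** Let $\delta=\frac12$ and let $\mu\ge\mu_0$ be any constant. Take $C=12\mu$ and $\lambda=\lceil\sqrt n\rceil$. Then $2^\mu\ell=o(n)$ and $\kappa\le1$, so with probability $1-o(1)$ there are at least $\mu n^2/32$ mistakes. ■

The proof of Theorem 2.2 needs two lemmas. The first gives a linear form whose values on the cube approximate every number in a very long range with small relative error. We call it a *ruler*. It also vanishes on many independent points of the cube, which will let its variables carry unknown digits as well.

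**Lemma 2.5** *Let $\mu>b\ge2$ and $\tau\ge1$ be integers. Let $P$ be the number of subsets of $\{1,\dots,\mu\}$ with more than $b$ elements, and put*
$$G=\left\lceil\frac{\tau+4}{b-1}\right\rceil+2,\qquad B=G2^\mu .$$
*There is a linear form $L$ in $B$ variables with the following properties.*

1. *$L$ vanishes at $PG-1$ linearly independent points $v_1,\dots,v_{PG-1}$ of $\{0,1\}^B$.*
2. *For every rational $z$ with $|z|\le2^{\tau(P-1)}$ there is $x\in\{0,1\}^B$ with*
$$|L(x)-z|\le2^{-\tau}\max(|z|,1).$$

*The form and all these points can be computed in time polynomial in $B$ and the length of $z$.*

**Proof:** View a point of $\{0,1\}^B$ as $G$ functions $f_0,\dots,f_{G-1}:\{-1,1\}^\mu\to\{0,1\}$, and call the values of $f_g$ *group* $g$. Let $\varphi_\alpha(\xi)=\prod_{t\in\alpha}\xi_t$. List the sets with more than $b$ elements as $\alpha_0,\dots,\alpha_{P-1}$ in order of nondecreasing size. For $i=jG+g$, with $0\le j<P$ and $0\le g<G$, define the linear form
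$$\gamma_i(x)=2^{|\alpha_j|-\mu}\sum_\xi f_g(\xi)\varphi_{\alpha_j}(\xi).$$
We think of $\gamma_i$ as the digit in position $i$, in base $D=2^b$.

We first show how to write one digit. Let $i=jG+g$ and let $d$ be an integer with $|d|\le D$. The character $\varphi_{\alpha_j}$ takes each sign on $2^{|\alpha_j|-1}\ge D$ assignments to the coordinates in $\alpha_j$. Choose the first $|d|$ assignments on which it has the sign of $d$. Let $f_g(\xi)=1$ exactly when $\xi$ extends one of them, and let the other groups be zero. Call this point $X(i,d)$.

Clearly $\gamma_i(X(i,d))=d$. Since $f_g$ depends only on the coordinates in $\alpha_j$, it is orthogonal to $\varphi_\beta$ unless $\beta\subseteq\alpha_j$. For such $\beta$ the inner product has absolute value at most $|d|2^{\mu-|\alpha_j|}$. Proper subsets come earlier in the list, so for $k\ne i$ we have
$$\gamma_k(X(i,d))=0\ \text{ unless } k<i \text{ and } k\equiv i \pmod G,\qquad |\gamma_k(X(i,d))|\le D. \tag{1}$$

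For $1\le i<PG$ put $v_i=X(i,1)+X(i-1,-D)$. The two terms use different groups, so $v_i\in\{0,1\}^B$. By (1) we have $\gamma_i(v_i)=1$ and $\gamma_{i-1}(v_i)=-D$. Every other $\gamma_k(v_i)$ is zero if $k>i-G$, and has absolute value at most $D$ if $k\le i-G$. In particular the matrix $(\gamma_k(v_i))_{1\le k,i<PG}$ is triangular with unit diagonal, so the $v_i$ are independent.

Let $L=\sum_ip_i\gamma_i$, where $p_0=1$ and
$$p_i=Dp_{i-1}-\sum_{k\le i-G}\gamma_k(v_i)\,p_k .$$
Then $L(v_i)=0$ for all $i$, which is property 1. We claim that the $p_i$ are positive and that
$$D/2\le p_i/p_{i-1}\le 3D/2. \tag{2}$$
Assume this for smaller indices. If $i<G$ then $p_i=Dp_{i-1}$. Otherwise, since $D/2\ge2$ and $G\ge3$, we have $\sum_{k\le i-G}p_k\le2p_{i-G}\le p_{i-1}/2$. Hence $|p_i-Dp_{i-1}|\le Dp_{i-1}/2$, which proves (2).

Each $2^{\mu i}p_i$ is an integer, so these numbers have polynomial length. Now rescale $L$ so that $p_{G-1}=1$. By (2),
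$$p_{PG-1}\ge2^{(b-1)G(P-1)}\ge2^{\tau(P-1)}.$$

Given $z$, let $i\ge G-1$ be least with $|z|\le p_i$. Then $p_i\le\frac32D\max(|z|,1)$. Put $e=i-G+1$. Start with remainder $z$. For $k=i,i-1,\dots,e$, subtract from the remainder the nearest integer multiple $d_kp_k$ of $p_k$. After step $k$ the remainder has absolute value at most $p_k/2$. Thus $|d_i|\le1$, and (2) gives $|d_k|\le D$ for all the other digits.

The positions $e,\dots,i$ lie in distinct groups, so $x=\sum_{k=e}^iX(k,d_k)$ belongs to $\{0,1\}^B$. By (1), $\gamma_k(x)$ is zero for $k>i$, equals $d_k$ for $e\le k\le i$, and has absolute value at most $D$ for $k<e$. Using (2) we get
$$|L(x)-z|\le\frac{p_e}2+D\sum_{k<e}p_k\le5p_e\le5(D/2)^{1-G}p_i\le15(D/2)^{2-G}\max(|z|,1).$$
Since $(b-1)(G-2)\ge\tau+4$, property 2 follows. ■

The second lemma is the only place where the assumption is used. A *guessing game* is a random sequence of labeled inputs of the following kind. One key $a$ is drawn, and the sequence is divided into levels $j=1,\dots,J$.

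- Level $j$ has a fixed index set $U_j$ and a fixed 0/1 matrix $V_j$. The matrix has $K\geq 1$ linearly independent rows, and its columns are indexed by $U_j$.
- Seeds $s_{j,u}$ for $u\in U_j$ are drawn from the key, independently for all $j$ and $u$. The vector $y_j$ has entries $y_{j,u}=\langle a,s_{j,u}\rangle$.
- The labels of level $j$ are the binary digits of the entries of $V_jy_j$, in a fixed order. Each entry is written with $\ell'$ digits, where $\ell'\geq\ell$ is large enough for every $y_j\in\{0,\dots,2^\ell-1\}^{U_j}$.
- Each input of level $j$ is computed, by a circuit of size polynomial in $n$, from the earlier labels and the seeds of the levels before $j$.

**Lemma 2.6** *Assume $H(r)$. Consider a guessing game with $n^{\Omega(1)}\le\lambda\le n$ and $\ell'=\ell+O(\log n)$, in which $J$ and all $|U_j|$ are polynomial in $n$. For every constant $0<\delta<\frac12$, every efficient learner errs on at least a fraction $\frac12-\delta$ of the inputs with probability $1-n^{-\omega(1)}$.*

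**Proof:** Each level has $N=K\ell'$ rounds. Let $E_j$ be the event that the learner makes fewer than $(\frac12-\delta)N$ mistakes on level $j$. It is enough to show that $\max_j\Pr[E_j]=n^{-\omega(1)}$.

Stop the game after level $j$. The stopped game uses $y_j$ but not the seeds of level $j$. We can therefore also run it with an independent uniform vector from $\{0,\dots,2^\ell-1\}^{U_j}$ in place of $y_j$, and we analyze this version first.

Choose $K$ independent columns of $V_j$. Once the other coordinates of $y_j$ are fixed, $V_jy_j$ determines the remaining $K$. So each string of labels has probability at most $2^{-K\ell}$.

Now fix the key, the earlier seeds and the coins of the learner. Each prediction is then a function of the earlier labels of level $j$, so the set of rounds with a mistake determines all the labels. By Hoeffding's inequality, at most $2^Ne^{-2\delta^2N}$ sets of rounds have size below $(\frac12-\delta)N$. Hence $E_j$ has probability at most
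$$2^{K(\ell'-\ell)}e^{-2\delta^2N}\le e^{-\delta^2N}=n^{-\omega(1)},$$
where we used $\ell'-\ell=o(\ell)$ and $N\ge\lambda$.

Suppose that in the real game, for infinitely many $n$, some $E_j$ has probability at least $n^{-C}$ for a constant $C$. Replace the entries of $y_j$ by uniform numbers one at a time. At some step the probability of $E_j$ changes by at least an inverse polynomial. Given $a$ and a candidate for the entry replaced at that step, a circuit can sample the other entries and the earlier seeds, run the learner, and test $E_j$. Its size is polynomial in $n$, and thus in $\lambda$. This contradicts $H(r)$. ■

**Proof:** (Of Theorem 2.2) We construct a guessing game whose labels come from a threshold function. The hypotheses give $\lambda\le n$ and $\mu\le\log n$ for large $n$. Put
$$\ell'=\ell+\lceil\log n\rceil,\qquad\tau=\ell'+4,\qquad Q=2^\tau,\qquad b=\lfloor\mu/2-\mu^{2/3}\rfloor,$$
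and take $P,G,B$ and $L$ from Lemma 2.5. We choose $\mu_0$ so large that $b-1\ge\mu/4\ge4$. Since $\log n=o(\ell)$,
$$G=(1+o(1))\frac{\ell}{b-1},\qquad G\ge\frac{2\ell'}{\mu}. \tag{3}$$
Let
$$h=\left\lfloor\frac n{(1+\kappa)B}\right\rfloor,\qquad J=h(P-1).$$
As $r\ge\log\lambda=\Omega(\log n)$, we have $\kappa=O(\mu)$. Hence $(1+\kappa)B=O(2^\mu\ell)=o(n)$, and $h\to\infty$.

*The variables.* The first $hB$ variables form a vector $x=(x^1,\dots,x^h)$, with one block $x^k\in\{0,1\}^B$ for each of $h$ rulers.

For each level $j\le J$, further variables encode a vector $c_j\in\mathbb Z^{3\lambda}$ in two's complement, with $\nu=3\lceil\log n\rceil+2$ bits per entry. Thus $c_j$ is a linear function of its bits, and it can take any value with $\|c_j\|_\infty\le n^3$. By (3), for large $n$ the number of these bits is
$$3\lambda\nu J\le12h2^\mu\lambda\log n\le\kappa hB. \tag{4}$$
So we use at most $n$ variables. Any others have weight 0 and are always set to 0.

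*The function.* Level $j$ is served by ruler $k(j)=\lceil j/(P-1)\rceil$. Let $U_j$ be the set of coordinates of $x$ outside block $k(j)$. Draw a key $a$ and independent seeds $s_{j,u}$ for $u\in U_j$. For $u$ in block $k(j)$ set $s_{j,u}=0$. In both cases let $y_{j,u}=\langle a,s_{j,u}\rangle$. Define
$$\Phi(x,c)=\sum_{k=1}^hQ^{-k(P-1)}L(x^k)+\sum_{j=1}^JQ^{-j}\bigl(\langle y_j,x\rangle-\langle a,c_j\rangle\bigr).$$
This is a linear form in the Boolean variables. Let $F=1$ exactly when $\Phi>0$.

*The inputs.* A *test* for level $j$ is a vector $v\in\{0,1\}^{hB}$ that equals one of $v_1,\dots,v_{PG-1}$ on a single block other than $k(j)$ and is zero elsewhere. There are $K=(h-1)(PG-1)$ tests. They are linearly independent and supported on $U_j$, and we take them as the rows of $V_j$.

Given a test $v$ and an integer $1\le\theta<2^{\ell'}$, we build an input that compares $\langle y_j,v\rangle$ with $\theta$. Put $e=k(j)(P-1)-j$, so that $0\le e\le P-2$. Apply Lemma 2.5 to $z=-Q^e(\theta-\frac12)$. Since $\max(|z|,1)\le Q^{e+1}/16$, we get a point $\rho\in\{0,1\}^B$ with
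$$\left|Q^{-e}L(\rho)+\theta-\tfrac12\right|\le\tfrac1{16}. \tag{5}$$
Let $x$ equal $\rho$ on block $k(j)$ and $v$ elsewhere. Set
$$c_i=\sum_ux_us_{i,u}\quad\text{for }i<j,\qquad c_i=0\quad\text{for }i\ge j.$$
These values can be encoded, since their entries have absolute value at most $n\lambda^2\le n^3$.

We evaluate $\Phi$ at this input. For $i<j$ we have $\langle a,c_i\rangle=\langle y_i,x\rangle$, so these levels cancel exactly. The form $L$ vanishes on every block except $k(j)$, and $y_j$ vanishes on block $k(j)$. Therefore
$$Q^j\Phi(x,c)=Q^{-e}L(\rho)+\langle y_j,v\rangle+\sum_{i>j}Q^{j-i}\langle y_i,x\rangle .$$
Each $\langle y_i,x\rangle$ is nonnegative and less than $n2^\ell\le Q/16$, so the last sum lies in $[0,\frac18]$. With (5) this gives
$$\left|Q^j\Phi(x,c)-\left(\langle y_j,v\rangle-\theta+\tfrac12\right)\right|\le\tfrac3{16}.$$
Since $\langle y_j,v\rangle$ and $\theta$ are integers, the label is 1 exactly when $\langle y_j,v\rangle\ge\theta$.

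The sequence goes through the levels in increasing order, and through all tests on each level. For each test it performs a binary search for $\langle y_j,v\rangle<2^{\ell'}$. That is, for $t=\ell'-1,\dots,0$ it uses $\theta=Y+2^t$, where $Y$ is the value of the digits above position $t$, as given by the preceding labels. The resulting label is digit $t$.

Each input is computed in polynomial time from the earlier labels and the seeds of earlier levels. So this is a guessing game, and Lemma 2.6 applies.

*The count.* The number of rounds is
$$T=JK\ell'=h(h-1)(P-1)(PG-1)\ell'.$$
By (3), $T\le(hB)^2\ell'/G\le\mu n^2/2$. In the other direction, $hB=(1-o(1))n/(1+\kappa)$, and (3) gives
$$T\ge(1-o(1))\,\frac{n^2}{(1+\kappa)^2}\left(\frac{P-1}{2^\mu}\right)^2(b-1).$$
By Hoeffding's inequality $P\ge(1-e^{-2\mu^{1/3}})2^\mu$. Also $(b-1)/\mu\to\frac12$ as $\mu\to\infty$. If $\mu_0$ is large enough in terms of $\delta$, then for large $n$
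$$T\ge\left(1-\frac\delta2\right)\frac{\mu n^2}{2(1+\kappa)^2}.$$
We may assume $\delta<1$. Lemma 2.6, with $\delta/4$ in place of $\delta$, now gives the claimed number of mistakes.

Finally, $x$ is nonzero on at most two blocks. By (3) and (4) each input has at most $2B+\kappa hB\le2^\mu\ell+\kappa n$ ones. ■

## 3 Two polynomial gaps

On the full cube the gap is only logarithmic. It becomes larger when the domain is small compared with the number of weights. We use the standard fact that an $m$-dimensional space of real functions on $N$ points defines at most $(N+1)^m$ threshold functions. Halving then makes at most $m\log(N+1)$ mistakes.

**Theorem 3.1** *Assume $H(\lceil\lambda^\eta\rceil)$ for a constant $0<\eta<1$, and fix $\sigma$ with $\frac{1+\eta}{1+2\eta}<\sigma<1$. Consider threshold functions on the inputs in $\{0,1\}^n$ with at most $n^\sigma$ ones. Every efficient learner has mistake bound $\Omega(n^2\log n)$, while halving makes $O(n^{1+\sigma}\log n)$ mistakes.*

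**Proof:** Let $\sigma_0=\frac{1+\eta}{1+2\eta}$. Take $\lambda=\lceil n^{1/(1+2\eta)}\rceil$ and $\mu=\lfloor\frac12(\sigma-\sigma_0)\log n\rfloor$. Then $r=\Theta(n^{1-\sigma_0})$, $\ell=\Theta(n^{\sigma_0})$ and $\kappa=O(n^{\sigma_0-1}\log^2n)$. Hence $2^\mu\ell+\kappa n=o(n^\sigma)$, and Theorem 2.2 gives the lower bound. The domain has at most $(n+1)^{n^\sigma}$ points, which gives the bound for halving. ■

A threshold function of degree $d$ is one that equals 1 exactly where some real polynomial of degree at most $d$ is positive.

**Theorem 3.2** *Assume $H(\lceil\lambda^\eta\rceil)$ for a constant $0<\eta<1$, and fix $d\ge2$. Every efficient learner of threshold functions of degree $d$ on $\{0,1\}^n$ has mistake bound $\Omega(n^{d+1+\eta/(1+\eta)}/\log n)$, while halving makes $O(n^{d+1})$ mistakes.*

**Proof:** The bound for halving is the case $m=O(n^d)$, $N=2^n$. For the lower bound, a product of variables can take the place of the ruler.

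Let $n'=\lfloor n/4\rfloor$, and let $\lambda$ be largest with $\ell\le n'$. Then $\lambda=\Theta(n^{1/(1+\eta)})$ and $\ell=\Theta(n)$. With $\nu$ as in Section 2, put $J=\lfloor n'/(3\lambda\nu)\rfloor$ and $Q=2^{\ell+4}$. We use four sets of at most $n'$ variables each. They hold a vector $x\in\{0,1\}^{n'}$, the $\ell$ bits of an integer $\theta$, bits $t_1,\dots,t_J$, and vectors $c_1,\dots,c_J$ encoded as before.

For every level $j$ and every $d$-element set $u\subseteq\{1,\dots,n'\}$, draw a seed $s_{j,u}$ and put $y_{j,u}=\langle a,s_{j,u}\rangle$. The target is given by the polynomial
$$\Phi=\sum_{j=1}^JQ^{-j}\Bigl(\sum_uy_{j,u}\prod_{i\in u}x_i-\langle a,c_j\rangle-t_j\bigl(\theta-\tfrac12\bigr)\Bigr),$$
which has degree at most $d$.

To compare $y_{j,u}$ with $\theta$, let $x$ be the indicator vector of $u$. Set $t_j=1$ and all other $t_i=0$. Set $c_i=s_{i,u}$ for $i<j$ and $c_i=0$ for $i\ge j$. Then $Q^j\Phi$ differs from $y_{j,u}-\theta+\frac12$ by at most $\frac18$, so the label is 1 exactly when $y_{j,u}\ge\theta$.

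Binary search now gives a guessing game in which $V_j$ is the identity matrix, $K=\binom{n'}d$ and $\ell'=\ell$. It has $JK\ell=\Omega(n^{d+2}/(\lambda\log n))$ rounds, and Lemma 2.6 completes the proof. ■

## 4 The matching upper bound

We now show that the constant in Theorem 2.3 is exact. The argument combines known ideas: the volume argument behind [15], and the saving of a factor 2 by randomized prediction, as in [5].

We need two published facts.

- Every threshold function, with inputs written as vectors in $\{-1,1\}^n$, is given by an affine function that is nonzero on the cube and has integer coefficients of absolute value at most $W=\lceil(n+1)^{(n+1)/2}\rceil$. See [16] or [9, Section 3].
- The volume of a bounded polytope given by rational inequalities can be estimated within relative error $\varepsilon$, with failure probability $\beta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\beta)$ [8]. Polytopes of volume zero are detected by linear programming.

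**Theorem 4.1** *There is an efficient learner of threshold functions of $n$ inputs with mistake bound at most $\frac14n^2\log n+O(n\log n)$.*

**Proof:** Write the inputs as vectors in $\{-1,1\}^n$. Let $C_t$ be the polytope of coefficient vectors in $[-2W,2W]^{n+1}$ that satisfy the weak inequalities given by the first $t$ labels. Put $p_t=\operatorname{vol}C_t/\operatorname{vol}C_{t-1}$.

The integer affine function for the target has absolute value at least 1 on every input. So every $C_t$ contains the cube of side $1/(n+1)$ centered at its coefficient vector. It follows that
$$\sum_t\log\frac1{p_t}\le(n+1)\log\bigl(4W(n+1)\bigr)=\tfrac12n^2\log n+O(n\log n). \tag{6}$$

Let $\psi(p)$ be the number in $[0,1]$ closest to $\frac12-(p-\frac12)/\ln2$. This line is tangent to the convex function $\frac12\log(1/p)$ at $p=\frac12$, so $\psi(p)\le\frac12\log(1/p)$ for $0<p\le1$. Also $\psi(p)+\psi(1-p)=1$, and $\psi(p)=0$ for $p\ge0.85$.

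In round $t$ the learner computes an estimate $\hat p$, with additive error $1/n$, of the fraction of $C_{t-1}$ that gives the new input label 1. It predicts 0 with probability $\psi(\hat p)$. We allow probability $2^{-t}$ in total for a failed estimate and for the finite precision of this coin. The time is then polynomial in $n$ and $t$, and these failures add at most 1 to the expected number of mistakes.

Otherwise the probability of a mistake is $\psi(p)$ for some $p$ within $1/n$ of $p_t$. Let $n\ge20$. If $p_t>0.9$, this probability is zero. If $p_t\le0.9$, it is at most
$$\frac12\log\frac1{p_t}+\frac2n\le\left(\frac12+\frac{20}n\right)\log\frac1{p_t}.$$
Summing over $t$ and using (6) proves the theorem. ■

Together with Theorem 2.3 this gives:

**Theorem 4.2** *Assume $H(r)$ for some $r=\omega(\log^2\lambda)$. Then the optimal mistake bound of an efficient learner of threshold functions on $\{0,1\}^n$ is $(\frac14+o(1))n^2\log n$.*

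The same learner shows that the lower bound of Theorem 3.1 is tight up to a constant factor.

## 5 Final discussion

Some complexity assumption is needed for the lower bounds. Represent each threshold function by its lexicographically first integer coefficient vector with entries bounded by $W$. Such vectors can be recognized within the polynomial hierarchy. If $\mathrm P=\mathrm{NP}$, approximate counting [19] therefore gives an approximate halving algorithm that runs in polynomial time and makes $O(n^2)$ mistakes.

We do not know whether learning with errors with polynomial modulus gives the full factor $\log n$. In that case Theorem 2.4 gives only an unbounded factor. For equivalence queries, Theorem 2.3 and the algorithm of [15] determine the order of growth under our assumption, but not the constant. Our argument does not cover learners that may also ask membership queries.

It also remains open how far the gaps of Section 3 can be widened. For degree $d$, applying Theorem 4.1 to the monomials gives $O(n^{2d}\log n)$ mistakes in polynomial time, and Theorem 3.2 falls short of this. For sparse inputs our method stops at $n^{2/3}$ ones, because each input carries a seed for every earlier level. It would be interesting to know whether efficient learners need $n^{2-o(1)}$ mistakes even on inputs with $n^\varepsilon$ ones, where halving makes $O(n^{1+\varepsilon}\log n)$.

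## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *Proceedings of CRYPTO*, 2009.

[4] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23:990–1000, 1994.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44:427–485, 1997.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *Proceedings of NIPS*, 2013.

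[7] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29:854–879, 1999.

[8] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.

[9] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

[10] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216, 1996.

[11] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75:2–12, 2009.

[12] J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum problems. *Journal of the ACM*, 32:229–246, 1985.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

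[14] V. Lyubashevsky, A. Palacio, and G. Segev. Public-key cryptographic primitives provably as secure as subset sum. In *Proceedings of TCC*, 2010.

[15] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, pages 381–414. MIT Press, 1994.

[16] S. Muroga. *Threshold Logic and Its Applications*. Wiley-Interscience, 1971.

[17] C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In *Proceedings of STOC*, 2017.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), article 34, 2009.

[19] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14:849–861, 1985.

[20] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *Proceedings of COLT*, 2023.

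[21] X. Xie. Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756, 2026.
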